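# Recovering Affinely Independent Class Means and Fisher's Features without Labels in the ICA-FX Model with Four or More Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks whether class labels are needed for feature extraction in the mixing model of ICA-FX, where an observation is a class mean plus an unknown linear mixture of unknown independent sources. Assume that the number $N_c$ of classes is known and that the class means are affinely independent. For $N_c\ge3$, Fisher's discriminant subspace can be computed from unlabeled samples. For $N_c\ge4$, so can the class means, the priors and the within-class covariance. The sample size and running time are polynomial in the dimension, the inverse accuracy, and a bound on the conditioning and on a moment of fixed order. The classes may overlap heavily, and no genericity is assumed. For two classes the task is impossible in general.

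The method also handles noise made of $n$ independent low-dimensional terms in arbitrary position. For $n\le N_c^p$ scalar terms and sufficiently many classes, its complexity is a polynomial of degree $O(p)$, and degree $\Omega(p)$ is necessary. The main step shows that one block of a regularized inverse of a matrix of cumulants is a tensor power corrupted by an error of low rank. Such an error can be removed however large it is.

**Key words:** ICA, feature extraction, Fisher's linear discriminant, mixture model, cumulant, unsupervised learning

## 1 Introduction

Subspace methods for classification are usually divided according to their use of class labels. Fisher's linear discriminant (FLD) uses them and independent component analysis (ICA) does not. Kwak and Choi [2] joined the two approaches in ICA-FX, which regards a binary label as one more source. Kwak [1] extended ICA-FX to $N_c$ classes and gave a local stability condition for its learning rule. The success of the method is attributed there to the labels supplied during learning.

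If the label is a source, however, one may ask whether it can be separated blindly like the other sources. The unlabeled data form a mixture of translates of one distribution. The axes, the covariance and the marginal shapes of that distribution are all unknown.

Existing guarantees require more knowledge of the noise, or well separated classes. Moment methods learn linearly independent means without separation under spherical Gaussian noise [3], [4], and they tolerate further Gaussian noise of unknown covariance [5]. More components can be learned when the Gaussian covariance is known [6]. Fisher's subspace can be found without labels for Gaussian classes of small overlap [7] and for certain elliptical mixtures [8]. Clustering algorithms for broad non-Gaussian families need a separation that grows with $N_c$ [9], [10].

Mixtures of product distributions are identifiable under rank conditions when the axes are known [11]; see [12] for recent work under marginal independence. The closest result on completely unknown noise is that of Gassiat, Le Corff and Lehéricy [13], who prove that deconvolution is possible when the noise splits into two independent groups of known coordinates. Nonparametric ICA mixtures with unknown axes have been fitted by iterative methods [14]. Provable ICA algorithms [5], [15] do not apply directly, because the entries of the class code are dependent. To our knowledge, no polynomial-time guarantee was available for the unlabeled model of [1].

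In this paper such a guarantee is proved for four or more affinely independent class means, under conditioning and moment bounds. The sources may be Gaussian, discrete or skewed, and their directions may coincide with those of the class means. Three classes suffice for Fisher's subspace, while two do not. The passage from binary to multi-class problems thus changes what can be learned. With many classes, the noise may even have far more sources than dimensions, with no condition on the mixing matrix.

Several ingredients have precedents. Identity (4) below is a form of the orthogonality property of the multinomial family [16]. The decoder refines a preconditioner by repeated clipping, in the spirit of [17]. The search for Fisher's subspace uses polynomial relations, as do shifted partial derivatives [18] and Koszul–Young flattenings [19]. The last step, from third moments to means, is that of [3], [4].

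Section 2 reviews cumulants. Section 3 derives the algorithm and states the results, and Section 4 shows their limits. Section 5 concludes, and the proofs are given in the Appendix.

## 2 Review of cumulants

For a subspace $Y\subseteq\mathbb R^N$, let $\mathrm{Sym}^l(Y)$ be its space of symmetric tensors of order $l$, with the Euclidean norm $|\cdot|$. The symbol $\mathrm{Sym}$ alone denotes symmetrization. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. The orthogonal projection onto $Y$ is $\Pi_Y$.

The cumulant tensors $\kappa_r(y)$ of a random vector $y$ are defined by the formal expansion
$$f_y(t)=\log \mathbb E e^{t\cdot y}=\sum_r\langle\kappa_r(y),t^{\otimes r}\rangle/r!.$$
Each $\kappa_r$ is a signed sum of $r^{O(r)}$ tensor products of moments of total order $r$, so only $r$ moments need to exist. Cumulants add over independent summands. For $r\ge2$ they are invariant under translation, and for $r\ge3$ they vanish for Gaussian vectors.

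Put $\mathcal T_j(Y)=\bigoplus_{l=1}^j\mathrm{Sym}^l(Y)$. The *cumulant matrix* $H_j(y)$ is the symmetric operator on $\mathcal T_j(\mathbb R^N)$ given by
$$\langle P,H_j(y)Q\rangle=\frac{\langle\kappa_{l+m}(y),P\otimes Q\rangle}{l!\,m!},\qquad P\in\mathrm{Sym}^l,\ Q\in\mathrm{Sym}^m. \tag{1}$$
Let $\tau(t)=(t,t^{\otimes2},\dots,t^{\otimes j})$. Then $\langle\tau(t),H_j(y)\tau(t')\rangle$ is the part of $f_y(t+t')-f_y(t)-f_y(t')$ of degree at most $j$ in each argument. This property determines $H_j(y)$.

For $h\in\mathbb R^N$, define $H_j^h(y)$ by (1) with $\kappa_{l+m}+\kappa_{l+m+1}(h,\cdot)$ in place of $\kappa_{l+m}$. Three facts will be used:

- $H_j^h$ adds over independent summands.
- If $y$ takes values in a $k$-dimensional space $Y$, the range of $H_j^h(y)$ lies in $\mathcal T_j(Y)$, which has dimension $\binom{k+j}{j}-1$.
- If $y$ is Gaussian, only the $(1,1)$ block can be nonzero.

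## 3 Feature extraction without class labels

The problem is the following.

> **(Problem statement)** Independent samples of $x\in\mathbb R^N$ are given without their labels $c\in\{1,\dots,N_c\}$. Knowing $N_c$, estimate Fisher's features, the class means and the priors, up to a renaming of the classes.

**(Mixing)** Class $c$ has probability $\pi_c$, and
$$x=\mu_c+z, \tag{2}$$
where $z$ is centered and independent of $c$. Two noise models are considered. In both, $g$ is an independent centered Gaussian vector of unknown covariance, possibly zero.

- *Model A.* Here $z=As+g$, where $A=[a_1,\dots,a_N]$ is invertible and the $s_i$ are independent and centered with unit variance. For $g=0$ this is the mixing model of [1], with $\mu_c$ in place of $B\boldsymbol c$.
- *Model B.* Here $z=z_1+\dots+z_n+g$, where the $z_i$ are independent and centered, and each lies in an unknown subspace of dimension at most $k$. This includes overcomplete ICA and independent subspace models [20].

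Write $b_c=\mu_c-\mathbb Ex$, and let $b$ be the random vector equal to $b_c$ in class $c$. Let $S=\mathbb E\,bb^T$ be the between-class scatter, let $U$ be its range, and put $d=N_c-1$.

Fisher's discriminant subspace is $\Sigma_w^{-1}U$, where $\Sigma_w=\mathrm{Cov}(z)$. It equals $\Sigma_x^{-1}U$, because $\Sigma_x=\mathrm{Cov}(x)=\Sigma_w+S$.

A single known number $\Gamma\ge\max(N,j,2)$ measures the size of an instance.

> **(Condition $C_j$)** The matrix $S$ has rank $d$, that is, the means are affinely independent. Its nonzero eigenvalues are at least $1/\Gamma$, and
> $$\pi_c\ge1/\Gamma,\qquad|\mu_c|\le\Gamma,\qquad \mathbb E|x|^{4j+2}\le\Gamma^{4j+2}. \tag{3}$$
> In Model A it is also required that $\|A\|,\|A^{-1}\|\le\Gamma$.

This condition allows the distances between the means to be far smaller than the noise level.

**(Unmixing)** Suppose first that $U$ is the whole space. Put $\phi(t)=\mathbb Ee^{t\cdot b}$ and
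$$\theta(t)=S^{-1}\nabla\log\phi(t)=t+O(|t|^2).$$
Every function on affinely independent points is affine. By computing its mean and its covariance with $b$, one finds that $e^{t\cdot b}/\phi(t)=1+b\cdot\theta(t)$. Multiplying two such equations and taking expectations gives
$$f_b(t+t')-f_b(t)-f_b(t')=\log\bigl(1+\theta(t)^TS\,\theta(t')\bigr). \tag{4}$$
Expanding the logarithm yields a triangular factorization of $H_j(b)$. As shown in Lemma 1, the last diagonal block of the inverse is then
$$\bigl[H_j(b)^{-1}\bigr]_{jj}=(-1)^{j-1}j\,(S^{-1})^{\otimes j}\quad\text{on }\mathrm{Sym}^j(U). \tag{5}$$

This block has size $D=\binom{d+j-1}{j}$. In contrast, $n$ scalar sources change $H_j$ by a matrix of rank at most $nj$, and inversion preserves the rank of a difference. These observations lead to the following algorithm.

1. Reduce the problem to dimension $d$. In Model B, use random projections. In Model A, first find $U$, and then eliminate all but $d$ sources by a Schur complement.
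2. Invert the regularized empirical cumulant matrix and keep its last diagonal block.
3. Remove the low-rank error from this block to obtain $S$.
4. Repeat with $H_j^h$ for small $h$ to obtain $\kappa_3(b)$. Compute the means and priors from $S$ and $\kappa_3(b)$.

Running time is counted in operations on real numbers, with symmetric eigendecomposition treated as a routine of polynomial cost. The error of a subspace is measured by its orthogonal projection.

**Theorem 1.** *Consider Model A and let $0<\varepsilon<1$. The following can be computed to error $\varepsilon$, with probability at least $0.9$, using $(\Gamma^j/\varepsilon)^{O(1)}$ unlabeled samples and operations.*

*(a) If $N_c\ge3$ and $C_j$ holds with $j=8$: the space $U$ and Fisher's discriminant subspace.*

*(b) If $N_c\ge4$ and $C_j$ holds for some $j\ge8$ with*
$$\binom{d+j-1}{j}\ge2048\,j\,d^3: \tag{6}$$
*the means $\mu_c$ and priors $\pi_c$, up to a common permutation, and the covariance $\Sigma_w$.*

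*(c) If, in addition to the assumptions of (b), $g=0$ and $|\kappa_4(s_i)|\ge1/\Gamma$ for all $i$: the matrix $W=A^{-1}$, up to the order and signs of its rows, and the offsets $-W\mu_c$.*

*Inequality (6) holds with $j=8$ for all $N_c\ge60$, and with $j=2^{17}$ for all $N_c\ge4$. With these choices the complexity is a fixed polynomial in $\Gamma/\varepsilon$.*

The output in (c) is the separating solution whose local stability under supervised learning is studied in [1].

**Theorem 2.** *Consider Model B and let $0<\varepsilon<1$. Suppose that $C_j$ holds for some $j$ with*
$$\binom{d+j-1}{j}\ge512\,d^2\left[n\binom{k+j}{j}+d\right]. \tag{7}$$
*Then the means and priors, up to a common permutation, and $\Sigma_w$ can be computed to error $\varepsilon$, with probability at least $0.9$, using $(\Gamma^j/\varepsilon)^{O(1)}$ unlabeled samples and operations.*

**Proofs:** See Appendix.

Note that Theorem 2 places no condition on the positions of the $n$ subspaces. As $j\to\infty$, the two sides of (7) grow like $j^{d-1}$ and $j^k$. A suitable $j$ therefore exists whenever $N_c\ge k+3$.

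Now fix $p\ge1$ and $0<\gamma\le1$, and suppose that $n\le N_c^p$ and $k\le N_c^{1-\gamma}$. The ratio of the two binomial coefficients in (7) is at least $(d/(k+j))^j$. Hence $j=\lceil(p+3)/\gamma\rceil$ works for all sufficiently large $N_c$. The algorithm is then polynomial, even though each noise term may have a growing number of dependent coordinates.

## 4 Limits of unlabeled learning

### 4.1 Failures of identifiability

Let $\epsilon_1,\epsilon_2,\dots$ be independent random signs.

*Two classes.* Take $x=\epsilon_1v_1+\epsilon_2v_2+\epsilon_3v_3$ in $\mathbb R^2$, with no two $v_i$ parallel. Any one sign can serve as the label, with the other two as sources. The three choices give different Fisher directions. Thus the bound $N_c\ge3$ in Theorem 1(a) is sharp.

*Affinely dependent means.* Take $x=\sum_{i=1}^5\epsilon_iv_i$ in $\mathbb R^3$, with any three $v_i$ linearly independent. Any two signs can serve as a four-valued label. Thus affine independence cannot simply be omitted.

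*Large noise terms.* If $k=d$, take $x=b+b'$, where $b$ and $b'$ are independent and supported on the vertices of two different simplices. Either summand can be the noise.

### 4.2 The number of sources

The degree of the polynomial in Theorem 2 must grow with the number of sources.

**Theorem 3.** *Fix $d,q\ge2$ and $j\ge1$. Consider Model B with $N=d$, $k=1$ and $n\ge\binom{d+q-1}{q}$. For all sufficiently large $\Gamma$, any estimator that finds the means to error $1/\Gamma$ with probability $0.9$, on every instance satisfying $C_j$, needs at least $c_{d,q}\Gamma^{q+1}$ samples, where $c_{d,q}>0$.*

**Proof:** See Appendix.

For $n=N_c^p$ with an integer $p\ge2$, one may take $q=p$. For large $N_c$, the exponent $O(p)$ given by Theorem 2 is therefore optimal up to a constant factor.

## 5 Conclusions

In the mixing model of ICA-FX with four or more affinely independent class means, Fisher's features and Fisher's classifier can be learned from unlabeled data. Labels are then needed only to name the classes. The cost is polynomial under conditioning and moment bounds. The reason is that the class term has a cumulant matrix of high rank and rigid form, while each independent source contributes little rank.

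The exponents are large, especially for few classes, and no practical efficiency is claimed. Recovery of the means themselves is not proved here for $N_c=3$ in Model A or for $N_c=k+2$ in Model B.

## A Proofs of the Theorems

In A.1–A.6, $u\lesssim v$ means $u\le\Gamma^{Cj}v$ for an absolute constant $C$, and $O_*(\xi)$ denotes a quantity of norm $\lesssim\xi$. A number is *small* if it is at most $\Gamma^{-Cj}$ for a sufficiently large absolute constant $C$. Replacing $\Gamma$ by a fixed power of itself does not affect these conventions. All spaces below have dimension $\lesssim1$.

By (3), the cumulants of $x$ up to order $2j+1$ are $O_*(1)$. By Chebyshev's inequality applied to the moments, $\Gamma^{O(j)}\xi^{-2}$ samples estimate all of them to error $\xi<1$ with probability $0.99$. This event is assumed throughout.

The following standard facts are used [21]:

- The matrix logarithm is operator monotone.
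- If a symmetric matrix has its spectrum in an interval, a symmetric perturbation of rank $r$ moves at most $r$ eigenvalues out of that interval.
- If a spectral subspace of a symmetric matrix is separated by a gap $\Delta$, a symmetric perturbation of norm $\xi<\Delta/4$ moves it by $O(\xi/\Delta)$ (Davis–Kahan).

### A.1 The cumulant matrix of the class term

**Lemma 1.** *The operator $H_j(b)$ is invertible on $\mathcal T_j(U)$. Its inverse is $O_*(1)$ and satisfies (5).*

*Proof.* Work inside $U$, and write $\theta(t)=\sum_{p\ge1}\theta_p\,t^{\otimes p}$. Here $\theta_1=I$. For $2\le p\le j$, the map $\theta_p=S^{-1}\kappa_{p+1}(b)/p!$ has norm at most $\Gamma^{O(p-1)}$.

Modulo terms of degree above $j$, we have $\tau(\theta(t))=\Theta\,\tau(t)$, where
$$\Theta_{lm}=\sum_{p_1+\dots+p_l=m}\theta_{p_1}\otimes\dots\otimes\theta_{p_l}\Big|_{\mathrm{Sym}^m(U)}.$$
Thus $\Theta$ is block upper triangular with identity diagonal blocks. The sum has $\binom{m-1}{l-1}\le j^{m-l}$ terms, so $\|\Theta_{lm}\|\le\Gamma^{O(m-l)}$.

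The $(l,m)$ block of $\Theta^{-1}$ is a signed sum of products of these blocks along increasing chains from $l$ to $m$. There are at most $2^{m-l}$ such chains. Hence $\|\Theta^{-1}\|\lesssim1$.

Expanding the logarithm in (4) gives
$$H_j(b)=\Theta^T\Lambda\Theta,\qquad\Lambda=\bigoplus_{l=1}^j\frac{(-1)^{l-1}}{l}S^{\otimes l}.$$
Therefore $H_j(b)^{-1}=\Theta^{-1}\Lambda^{-1}\Theta^{-T}=O_*(1)$. The last block row of $\Theta^{-1}$ is $(0,\dots,0,I)$, which gives (5). ∎

### A.2 Removing a low-rank error from a tensor power

For positive definite matrices, let $\mathrm{dist}(X,X')$ be the least $R$ such that $e^{-R}X\preceq X'\preceq e^RX$. This is Thompson's metric, and it is invariant under congruence.

**Lemma 2.** *Let $X_*$ be a positive definite $d\times d$ matrix with $\mathrm{dist}(I,X_*)\le R_0$, where $R_0\ge1$. Let $Z$ and $Z_0$ be symmetric operators on $\mathrm{Sym}^j(\mathbb R^d)$ with*
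$$\mathrm{rank}(Z-Z_0)\le r,\qquad(1-\zeta)X_*^{\otimes j}\preceq Z_0\preceq(1+\zeta)X_*^{\otimes j},$$
*where $0<\zeta\le1/2$. Suppose that $D\ge256\,rd^2$. Given $Z$, $R_0$ and $\zeta$, one can compute $X$ with $\mathrm{dist}(X,X_*)\le64d^2\zeta$. This takes $O(R_0\log(R_0/\zeta))$ steps, each of cost $(jd)^{O(j)}$.*

*Proof.* For a symmetric $d\times d$ matrix $Y$, let $\rho(Y)$ be the restriction of
$$Y\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes Y$$
to $\mathrm{Sym}^j(\mathbb R^d)$. Then $(e^Y)^{\otimes j}=e^{\rho(Y)}$.

*A left inverse of $\rho$.* If $Y$ has eigenvalues $y_a$, then $\rho(Y)$ has eigenvalues $\sum_a\nu_ay_a$. Here $\nu$ runs over the $D$ nonnegative integer vectors with sum $j$. For uniform $\nu$ and $a\ne a'$,
$$\mathbb E\,\nu_a\nu_{a'}=\frac{j(j-1)}{d(d+1)},\qquad \mathbb E\,\nu_a^2=\frac{2j(j-1)}{d(d+1)}+\frac jd.$$
Let $\rho^*$ be the adjoint of $\rho$ for the trace inner product. Computing $\mathrm{tr}\,\rho(Y)^2$ and polarizing gives
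$$\rho^*\rho(Y)=\alpha Y+\alpha'(\mathrm{tr}\,Y)I,\qquad\alpha=\frac{Dj(j+d)}{d(d+1)},\quad\alpha'\ge0.$$
The inverse of this map is
$$Y\longmapsto\frac1\alpha\Bigl(Y-\frac{\alpha'\,\mathrm{tr}\,Y}{\alpha+d\alpha'}I\Bigr),$$
which multiplies operator norms by at most $2/\alpha$. Also $\|\rho^*(E)\|\le j\|E\|_1$, because $\|\rho(uu^T)\|=j$ for every unit vector $u$. Hence $\rho^+=(\rho^*\rho)^{-1}\rho^*$ satisfies
$$\rho^+\rho(Y)=Y,\qquad\|\rho^+(E)\|\le\frac{4d^2}{jD}\|E\|_1. \tag{A.1}$$

*The iteration.* Start with $X=I$ and $R=R_0$, and put $\eta=1/(10R_0)$. While $R>64d^2\zeta$, do the following.

1. Form $Z'=(X^{-1/2})^{\otimes j}Z(X^{-1/2})^{\otimes j}$.
2. Obtain $Z''$ by moving each eigenvalue of $Z'$ to the nearest point of $[\lambda_-,\lambda_+]=[e^{-2jR},e^{2jR}]$.
3. Put $\hat Y=\rho^+(\log Z'')$.
4. Replace $X$ by $X^{1/2}e^{\eta\hat Y}X^{1/2}$, and replace $R$ by $(1-\eta/2)R$.

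It suffices to show that a step preserves the inequality $\mathrm{dist}(X,X_*)\le R$.

Let $Y=\log(X^{-1/2}X_*X^{-1/2})$, so that $\|Y\|\le R$. Let $Z_0'$ be the image of $Z_0$ under the congruence in step 1. Operator monotonicity gives
$$\|\log Z_0'-\rho(Y)\|\le2\zeta\le jR.$$
The spectrum of $Z_0'$ therefore lies in $[\lambda_-,\lambda_+]$. Step 2 consequently moves at most $r$ eigenvalues, so $\mathrm{rank}(Z''-Z_0')\le2r$.

Now use
$$\log Z''-\log Z_0'=\int_0^\infty\bigl[(Z_0'+uI)^{-1}-(Z''+uI)^{-1}\bigr]du.$$
The integrand has rank at most $2r$ and norm at most $(\lambda_-+u)^{-1}-(\lambda_++u)^{-1}$. The integral thus has trace norm at most $2r\log(\lambda_+/\lambda_-)=8rjR$. By (A.1),
$$\|\hat Y-Y\|\le\frac{4d^2}{jD}\,(8rjR+2\zeta D)\le\frac R8+\frac R8=\frac R4.$$

Both $\eta Y$ and $\eta\hat Y$ have norm at most $1/8$. Their exponentials differ in norm by at most $e^{1/8}\eta R/4$ and have all eigenvalues at least $e^{-1/8}$. Hence
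$$\mathrm{dist}(e^{\eta\hat Y},e^{\eta Y})\le e^{1/4}\eta R/4\le\eta R/2.$$
Since $\mathrm{dist}(e^{\eta Y},e^Y)\le(1-\eta)R$, the new $X$ is within $(1-\eta/2)R$ of $X_*$. ∎

### A.3 Recovery in dimension $d$

**Lemma 3.** *Let $U=\mathbb R^d$, let $D\ge512\,rd^2$, and let $\xi$ be small. Suppose that for each $h\in\{0,\sqrt\xi e_1,\dots,\sqrt\xi e_d\}$ one is given a matrix*
$$\hat H^h=H_j^h(b)+L_h+E_h,\qquad\mathrm{rank}\,L_h\le r,\quad E_h=O_*(\xi),$$
*with all terms real and symmetric. Then the pairs $(\pi_c,b_c)$ can be computed to error $O_*(\sqrt\xi)$, with failure probability at most $1/(200\Gamma)$, in $\Gamma^{O(j)}\log(1/\xi)$ operations.*

*Proof.* Let $b^h$ take the value $b_c$ with probability $\pi_ce^{h\cdot b_c}/\phi(h)$, and let $S_h$ be its covariance. These probabilities are at least $\pi_c/2$, so $S_h\succeq S/2$. Lemma 1 therefore applies to $b^h$ after centering.

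The cumulants of $b^h$ are the derivatives of $\log\phi$ at $h$. Taylor's theorem gives
$$H_j(b^h)=H_j^h(b)+O_*(\xi),\qquad S_h=S+\kappa_3(b)(h,\cdot,\cdot)+O_*(\xi). \tag{A.2}$$

The matrices $\hat H^h+\mathrm i\xi I$ and $\hat H^h-L_h+\mathrm i\xi I$ are invertible, and their inverses differ by a matrix of rank at most $r$. By Lemma 1 and (A.2), the second inverse is $H_j(b^h)^{-1}+O_*(\xi)$. Taking real parts at most doubles the rank. By (5), the computable matrix
$$Z=\frac{(-1)^{j-1}}{j}\,\mathrm{Re}\bigl[(\hat H^h+\mathrm i\xi I)^{-1}\bigr]_{jj}$$
equals $(S_h^{-1})^{\otimes j}+O_*(\xi)$ plus a symmetric matrix of rank at most $2r$.

Lemma 2 applies with $R_0=O(\log\Gamma)$ and $\zeta=\Gamma^{O(j)}\xi$. It gives each $S_h$ to error $O_*(\xi)$. By (A.2), difference quotients then give $\kappa_3(b)=\mathbb E\,b^{\otimes3}$ to error $O_*(\sqrt\xi)$.

The rest follows [3], [4]. The $d+1$ vectors
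$$o_c=\sqrt{\pi_c}\,(1,S^{-1/2}b_c)\in\mathbb R^{d+1}$$
satisfy $\sum_co_co_c^T=I$, so they are orthonormal. The tensor
$$\mathbb E\,(1,S^{-1/2}b)^{\otimes3}=\sum_c\pi_c^{-1/2}o_c^{\otimes3}$$
is now known to error $O_*(\sqrt\xi)$.

Contract this tensor with a standard Gaussian vector. The resulting matrix has eigenvectors $o_c$, and its eigenvalues are independent Gaussians of variance at least one. With the stated probability, all gaps are at least $\Gamma^{-O(1)}$ and the contracting vector has length at most $\Gamma^{O(1)}$.

The Davis–Kahan bound gives each $o_c$ to error $O_*(\sqrt\xi)$. Its sign is fixed by its first coordinate $\sqrt{\pi_c}\ge\Gamma^{-1/2}$. Both $\pi_c$ and $b_c$ are read off from $o_c$. ∎

Orthonormality also gives $|S^{-1/2}(b_c-b_{c'})|^2=1/\pi_c+1/\pi_{c'}\ge4$ for $c\ne c'$. Hence
$$|b_c-b_{c'}|\ge2\Gamma^{-1/2}. \tag{A.3}$$

### A.4 Proof of Theorem 2

Let $T_0$ be a $d\times N$ standard Gaussian matrix. With probability $0.99$, its norm is at most $\Gamma^{O(1)}$ and its restriction to $U$ has least singular value at least $\Gamma^{-O(1)}$.

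For $l=1,\dots,N$, put $T_l=T_0+\vartheta e_1e_l^T$, where $\vartheta=\Gamma^{-C}$ with $C$ a large absolute constant. Each $T_l$ satisfies the same kind of bounds. By (A.3), the distance $|T_lb_c-T_0b_c|$ is less than one tenth of the least distance between the points $T_0b_c$.

Each vector $T_lx$ follows Model B in $\mathbb R^d$, with $\Gamma$ replaced by a fixed power. By Section 2,
$$\mathrm{rank}\,H_j^h(T_lz)\le n\binom{k+j}{j}+d.$$
By (7), Lemma 3 applies to the empirical versions of $H_j^h(T_lx)$. It gives the priors and the points $T_lb_c$ to error $O_*(\sqrt\xi)$.

Match the outputs for $T_l$ with those for $T_0$ by nearest neighbors. The $l$th coordinate of $b_c$ is
$$e_1\cdot(T_lb_c-T_0b_c)/\vartheta.$$
Finally, $\mu_c=b_c+\mathbb Ex$ and $\Sigma_w=\Sigma_x-\sum_c\pi_cb_cb_c^T$.

Taking $\xi=\varepsilon^2\Gamma^{-Cj}$ with $C$ large gives the required accuracy and complexity. The failure probabilities sum to less than $0.1$. ∎

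### A.5 Proof of Theorem 1(a)

Let $w_1,\dots,w_N$ be the rows of $A^{-1}$. Let $F:\mathcal T_8(\mathbb R^N)\to\mathrm{Sym}^4(\mathbb R^N)$ be the fourth block row of $H_8(x)$. It involves cumulants of orders 5 to 12, so $g$ does not contribute. For these orders,
$$\kappa_r(s_i)=\langle\kappa_r(x)-\kappa_r(b),w_i^{\otimes r}\rangle=O_*(1).$$
Consequently
$$F=F_b+\sum_ia_i^{\otimes4}\psi_i^T,\qquad\mathrm{range}\,F_b\subseteq\mathrm{Sym}^4(U),\qquad\psi_i=O_*(1). \tag{A.4}$$

**(Step 1) The noise cannot cancel the class term.** We claim that every $Q\in\mathrm{Sym}^4(U)$ equals $Fy$ for some $y$ with $|y|\lesssim|Q|$.

For every unit vector $u$, some $i$ satisfies $|w_i\cdot u|\ge1/(\Gamma\sqrt N)$. Apply this first to any unit vector of $U$. Then apply it to a unit vector of $U$ orthogonal to the chosen $w_i$, which exists because $d\ge2$. This gives indices $i\ne i'$ with $|\Pi_Uw_i|,|\Pi_Uw_{i'}|\gtrsim1$.

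For $P\in\mathrm{Sym}^4(\mathbb R^N)$, put $P'=\mathrm{Sym}(P\otimes w_i\otimes w_{i'})$. Every column of $A$ is orthogonal to $w_i$ or to $w_{i'}$. Hence, for $Q'\in\mathrm{Sym}^m(\mathbb R^N)$ with $1\le m\le6$,
$$\langle\kappa_{6+m}(b),P'\otimes Q'\rangle=\langle\kappa_{6+m}(x),P\otimes\mathrm{Sym}(w_i\otimes w_{i'}\otimes Q')\rangle.$$
It follows that $|H_6(b)P'|\lesssim|F^TP|$. Let a subscript $U$ denote projection onto tensors over $U$. Lemma 1 gives $|P'_U|\lesssim|F^TP|$.

For a symmetric tensor $Q'$ of order $m$ and a vector $w$,
$$(m+1)\,|\mathrm{Sym}(Q'\otimes w)|^2=|Q'|^2|w|^2+m\,|Q'(w,\cdot)|^2.$$
Two applications give $|P_U|\lesssim|P'_U|\lesssim|F^TP|$.

For $Q\in\mathrm{Sym}^4(U)$, the functional $F^TP\mapsto\langle Q,P\rangle$ is therefore well defined and has norm $\lesssim|Q|$. A vector $y$ representing it satisfies $Fy=Q$, which proves the claim.

**(Step 2) Approximate relations involve only $U$.** Identify $X\in\mathrm{Sym}^4(\mathbb R^N)\otimes\mathbb R^N$ with a vector field $X(t)$ whose entries are quartic forms. Then $\mathrm{Sym}\,X$ corresponds to the polynomial $t\cdot X(t)$. Polynomials carry the norms of their symmetric tensors. Put $\mathbf F=F\otimes I_N$.

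We claim that, for $0<\delta<1$ and every unit vector $v\perp U$,
$$X=\mathbf Fy,\quad|y|\le1,\quad|\mathrm{Sym}\,X|\le2\delta\quad\Longrightarrow\quad|v\cdot X|\lesssim\delta^{1/3}. \tag{A.5}$$

By (A.4),
$$X(t)=X_0(\Pi_Ut)+\sum_i(a_i\cdot t)^4\ell_i$$
for some vectors $\ell_i=O_*(1)$. Put $\alpha_i=a_i\cdot v$. Differentiation along $v$ annihilates the first term, so
$$\partial_v^2(t\cdot X)=2v\cdot\partial_vX+t\cdot\partial_v^2X=\sum_i(a_i\cdot t)^2(m_i\cdot t),$$
where
$$m_i=8\alpha_i(v\cdot\ell_i)a_i+12\alpha_i^2\ell_i.$$

In the coordinates $t_i'=a_i\cdot t$, the monomials $t_i'^2t_l'$ are distinct for distinct ordered pairs $(i,l)$. The left side is $O_*(\delta)$ and $\|A\|,\|A^{-1}\|\le\Gamma$, so every $m_i$ is $O_*(\delta)$.

Since $v\cdot m_i=20\alpha_i^2(v\cdot\ell_i)$,
$$12\alpha_i^3\ell_i=\alpha_im_i-\tfrac25(v\cdot m_i)a_i=O_*(\delta).$$
Thus $|\alpha_i\ell_i|^3=|\alpha_i^3\ell_i|\,|\ell_i|^2\lesssim\delta$, and
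$$\partial_vX=4\sum_i(a_i\cdot t)^3\alpha_i\ell_i=O_*(\delta^{1/3}).$$
The identity $v\cdot X=\partial_v(t\cdot X)-t\cdot\partial_vX$ now proves (A.5).

**(Step 3) Computing $U$.** Let $\delta$ be small, and take an estimate $\hat{\mathbf F}$ with $\|\hat{\mathbf F}-\mathbf F\|\le\delta^2$. Let $\mathcal Y$ be spanned by the right singular vectors of $\mathrm{Sym}\circ\hat{\mathbf F}$ with singular value at most $\delta$, including the kernel. For an orthonormal basis $(y_a)$ of $\mathcal Y$, define a positive semidefinite $N\times N$ matrix $\Omega$ by
$$v^T\Omega v=\sum_a|v\cdot\hat{\mathbf F}y_a|^2.$$
Then $\Omega=O_*(1)$. By (A.5), $v^T\Omega v\lesssim\delta^{2/3}$ for every unit vector $v\perp U$.

For a unit vector $u\in U$, choose a unit vector $u'\in U$ orthogonal to it, and put
$$X(t)=(u'\cdot t)^3\bigl[(u'\cdot t)u-(u\cdot t)u'\bigr].$$
Then $t\cdot X(t)=0$ and $|u\cdot X|=1$. By Step 1, $X=\mathbf Fy$ with $y=O_*(1)$.

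Since $|\mathrm{Sym}\,\hat{\mathbf F}y|\le\delta^2|y|$, the projection $y'$ of $y$ onto $\mathcal Y$ satisfies $|y-y'|\le\delta|y|$. Hence $|u\cdot\hat{\mathbf F}y'|\ge1/2$, and
$$u^T\Omega u\ge\frac1{4|y|^2}\gtrsim1.$$

By the Cauchy–Schwarz inequality, $\Omega-\Pi_U\Omega\Pi_U=O_*(\delta^{1/3})$. The Davis–Kahan bound shows that the leading $d$-dimensional eigenspace $\hat U$ of $\Omega$ is within $O_*(\delta^{1/3})$ of $U$. Since $\Sigma_x\succeq\Gamma^{-2}I$, the space $\Sigma_x^{-1}U$ is obtained to the same order of accuracy. Taking $\delta=\varepsilon^3\Gamma^{-C}$ with $C$ large completes the proof. ∎

### A.6 Proof of Theorem 1(b) and (c)

Let $\xi$ be small, and use part (a) to find $\hat U$ within $\xi$ of $U$. Some orthogonal matrix within $O(\xi)$ of the identity maps $U$ to $\hat U$. Computing in orthonormal coordinates adapted to $\hat U$ therefore amounts to computing in coordinates adapted to $U$, with further errors $O_*(\xi)$ in the input and output. We may thus treat $U$ as known.

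If $N=d$, the range of $H_j^h(z)$ lies in the span of the $dj$ tensors $a_i^{\otimes l}$, and Lemma 3 applies directly. Assume now that $N>d$.

**(Step 1) Choosing the sources to eliminate.** The $(N-d)\times N$ matrix $A'=\Pi_{U^\perp}A$ has least singular value at least $1/\Gamma$. Choose a set $J$ of $N-d$ columns that maximizes $|\det A'_J|$. By Cramer's rule, the entries of $(A'_J)^{-1}A'$ have modulus at most one. Hence $\|(A'_J)^{-1}\|\le N\Gamma$.

Let $(a_i^*)_{i\in J}$ be the basis of $U^\perp$ dual to these columns, and put
$$L=\sum_{i\in J}\sum_{l=1}^j(\Pi_Ua_i)^{\otimes l}\bigl((a_i^*)^{\otimes l}\bigr)^T.$$
Then $L=O_*(1)$, and $L$ maps $(\Pi_{U^\perp}a_i)^{\otimes l}$ to $(\Pi_Ua_i)^{\otimes l}$ for $i\in J$. The objects $J$ and $L$ are used only in the analysis.

The noise matrix $H_j^h(z)$ is a linear combination, with symmetric coefficients, of the matrices $a_i^{\otimes l}(a_{i'}^{\otimes m})^T$. This includes the contribution of $g$, since the $a_i$ span $\mathbb R^N$. The terms with $i\notin J$ or $i'\notin J$ have total rank at most $2dj$.

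Compress the empirical version of $H_j^h(x)$ to $\mathcal T_j(U^\perp)\oplus\mathcal T_j(U)$. Up to a real symmetric matrix of rank at most $2dj$, the result is
$$\begin{pmatrix}G&GL^T\\LG&LGL^T+H_j^h(b)\end{pmatrix}+E, \tag{A.6}$$
where $G$ and $E$ are real symmetric and $E=O_*(\xi)$.

**(Step 2) Elimination.** The algorithm adds $\mathrm i\xi I$ to the upper left block of the compressed matrix. It then takes the Schur complement of that block.

First apply this operation to (A.6). The upper left block becomes $G'=G+E_{11}+\mathrm i\xi I$, and $\|G'^{-1}\|\le1/\xi$. The other three blocks can be written as
$$G'L^T+E'_{12},\qquad LG'+E'_{21},\qquad LG'L^T+H_j^h(b)+E'_{22},$$
with each $E'_{lm}=O_*(\xi)$. The Schur complement is therefore
$$H_j^h(b)+E'_{22}-LE'_{12}-E'_{21}L^T-E'_{21}G'^{-1}E'_{12}=H_j^h(b)+O_*(\xi).$$

Next suppose that two block matrices $M$ and $M'$ have invertible upper left blocks and differ by a matrix of rank $r$. Then their Schur complements differ by a matrix of rank at most $r$. Indeed, the two complements agree on every $y$ for which
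$$(-M_{11}^{-1}M_{12}y,\ y)\in\ker(M-M'),$$
and these $y$ form a subspace of codimension at most $r$.

The real part of the computed Schur complement thus satisfies the hypothesis of Lemma 3 with $r=4dj$. Inequality (6) is exactly $D\ge512\,rd^2$. Lemma 3 gives $\pi_c$ and $b_c$, and hence $\mu_c$ and $\Sigma_w$, to error $O_*(\sqrt\xi)$. This proves (b).

**(Step 3) The unmixing matrix.** Under the assumptions of (c), $\Sigma_w=AA^T$. The matrix $O=\Sigma_w^{-1/2}A$ is therefore orthogonal. Denote its columns by $O_i$.

By (b), the tensor $\kappa_4(x)-\kappa_4(b)$ is known to error $O_*(\sqrt\xi)$. After whitening by $\Sigma_w^{-1/2}$, it equals $\sum_i\kappa_4(s_i)O_i^{\otimes4}$.

As in standard cumulant-based ICA, contract it with two independent standard Gaussian vectors $y$ and $y'$. The result has eigenvectors $O_i$ and eigenvalues $\kappa_4(s_i)(O_i\cdot y)(O_i\cdot y')$. Given $y'$, these eigenvalues are independent Gaussians. With probability $0.99$, their standard deviations and all their gaps are at least $\Gamma^{-O(1)}$, and $|y|,|y'|\le\Gamma^{O(1)}$.

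The Davis–Kahan bound gives $O$ up to the order and signs of its columns. Then $W=O^T\Sigma_w^{-1/2}$, which proves (c).

**(Step 4) The values of $j$.** For $j=8$ and $d\ge59$, we have $D\ge d^8/8!\ge16384\,d^3$, which is (6).

For $j=2^{17}$ and $d=3$, we have $D>j^2/2\ge2048\cdot27\,j$. Increasing $d$ by one multiplies $D$ by $1+j/d\ge(1+1/d)^3$. Hence (6) holds for every $d\ge3$. ∎

### A.7 Proof of Theorem 3

Let $b$ be uniform on the vertices of a centered regular simplex in $\mathbb R^d$ with identity covariance, and put $b'=2b$.

Choose $\binom{d+q-1}{q}$ vectors $a_i$ whose $q$th tensor powers span $\mathrm{Sym}^q(\mathbb R^d)$. Contraction with a nonzero vector maps $\mathrm{Sym}^r$ onto $\mathrm{Sym}^{r-1}$. The $r$th powers of the $a_i$ therefore span $\mathrm{Sym}^r(\mathbb R^d)$ for every $r\le q$. Write
$$\kappa_r(b')-\kappa_r(b)=\sum_i\lambda_{ir}\,a_i^{\otimes r},\qquad2\le r\le q.$$

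Let $\mathcal K\subset\mathbb R^{q-1}$ be the set of vectors $(\kappa_2,\dots,\kappa_q)$ of bounded centered real random variables. It is closed under addition. It also has nonempty interior: the first $q$ moments of the laws on $q+1$ fixed points fill a set with interior, and the map from moments to cumulants is a homeomorphism. Thus $\mathcal K-\mathcal K$ contains a ball about zero and is closed under addition, so it is all of $\mathbb R^{q-1}$.

Consequently there are independent bounded centered variables $s_i,s_i'$ with $\kappa_r(s_i)-\kappa_r(s_i')=\lambda_{ir}$ for $2\le r\le q$. The bounded vectors
$$y=b+\sum_ia_is_i,\qquad y'=b'+\sum_ia_is_i'$$
then have the same moments up to order $q$.

Let $g$ be standard Gaussian and put $\beta=\Gamma^{-1/2}$. For large $\Gamma$, both $x=\beta y+g$ and $x'=\beta y'+g$ are instances of Model B that satisfy $C_j$. Every class mean of one is at distance at least $\beta>2/\Gamma$ from every class mean of the other. A successful estimator therefore distinguishes the two instances.

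Relative to the standard Gaussian measure, $x$ has density
$$p(u)=\mathbb E\exp\bigl(\beta u\cdot y-\beta^2|y|^2/2\bigr),$$
and $x'$ has the corresponding density $p'$. Their Taylor expansions in $\beta$ agree through order $q$. With $C$ depending only on $d$ and $q$,
$$|p(u)-p'(u)|\le C\beta^{q+1}e^{C|u|},\qquad p(u)\ge e^{-C(1+|u|)}.$$
The $\chi^2$ divergence between the two laws is therefore at most $C'\Gamma^{-q-1}$, where $C'$ depends only on $d$ and $q$.

For $n_s$ independent samples, the divergence is at most $(1+C'\Gamma^{-q-1})^{n_s}-1$. A test that succeeds with probability $0.9$ under both laws requires total variation at least $0.8$, and hence $\chi^2$ divergence at least $4(0.8)^2$. This forces $n_s\ge c_{d,q}\Gamma^{q+1}$. ∎
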